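# Tight Budget-Dependent Regret Bounds for Online Collective Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Online collective inference maintains the MAP state of a graphical model on $n$ variables while up to $k$ labels arrive per epoch and only $m$ predictions may be revised. Pujara, London and Getoor (2015) bounded the resulting inference regret by $O(\sqrt{1-m/n})$ and asked how regret actually depends on the budget. We give a deterministic update with regret $O((k/m)^{1/3})$ at every epoch, whatever the number of variables or the length of the stream. On hinge-loss Markov random fields of bounded degree and arity, it uses $O(m+k)$ arithmetic operations per epoch. For $m\le n/32$, its rate is optimal among local methods whose schedule ignores the model and the evidence. We also determine, up to an absolute constant, the best worst-case regret of the original update, which conditions on old predictions. Random activation attains it, and no activation strategy does better, even one that knows the new MAP state.

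## 1 INTRODUCTION

A deployed collective model keeps receiving evidence, and each new label can affect predictions far away in the graph. When repeating inference is too costly, one can *activate* a few variables and re-infer them with the rest held at their old values. We call this a *conditioning update*. Its *inference regret* is the average distance, per variable, from the result of full inference.

Pujara *et al.* (2015) introduced this problem. For energies with a Gaussian prior of weight $w_p$, rule weights $\mathbf w$ and $B$-Lipschitz features, the proof of their Proposition 1 bounds the regret by

$$\sqrt{\Big(\frac32+\kappa\Big)\frac{\delta}{n}},\qquad \kappa=\frac{B\|\mathbf w\|_2}{w_p},\tag{1}$$

where $\delta$ is the $L^1$ error of the held values. Since $\delta$ depends on the unknown MAP state, the guarantee available in advance is $O(\sqrt{\sigma})$, where $\sigma$ is the fraction of variables held. This is small only when nearly everything is re-inferred. They left open whether analyzing the activation strategy gives a tighter bound that describes the effect of the budget.

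We answer this question, and then obtain a stronger guarantee by changing the update. Write $K=\kappa+1$.

* **A single update.** We replace (1) with a smaller bound that is attained with equality (Proposition 1).
* **Repeated conditioning.** With $\varepsilon=\min\{1,\sqrt{Kk/n}\}$ and $\kappa\geq1$, the best worst-case regret at epoch $T$ has order
$$\Phi\triangleq\min\big\{1,\ \varepsilon\sqrt T,\ K\sigma+\sqrt{K\sigma\varepsilon}\big\}\tag{2}$$
(Propositions 2 and 5). For large models, the long-run regret is therefore linear in $\sigma$.
* **A better update.** Our main result (Proposition 3) guarantees regret at most
$$5\,(K^2k/m)^{1/3}$$
at every epoch. Proposition 6 matches this in $K$, $k$ and $m$ for a broad class of local methods.

For example, take bounded $K$, one label per epoch, and a budget of half the variables. The uniform form of (1) is a constant, and on some models every sequence of conditioning updates does reach constant regret. Our update has regret $O(n^{-1/3})$ throughout.

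### 1.1 RELATED WORK

The closest successor to Pujara *et al.* (2015) is Dickens *et al.* (2021), who prove stability bounds for evolving templated models and regret bounds for approximating the updated model. Their focus is the cost of instantiation, while ours is a budget on variables. Nath and Domingos (2010) and Feng *et al.* (2019) update marginals or samples incrementally, without a prescribed budget. Shin *et al.* (2021) show that perturbations decay with graph distance under smoothness and regularity conditions that linear hinges need not satisfy.

Tracking a moving minimizer has been studied for gradient methods (Madden *et al.*, 2020), coordinate descent (Lin *et al.*, 2022) and accelerated proximal methods (Kamijima *et al.*, 2026). We know of no earlier result that gives the tradeoff (2), or matching budget-dependent bounds for nonsmooth collective inference.

Several of our tools are standard. Section 4 combines the smoothing strategy of Nesterov (2005) with the accelerated step of Auslender and Teboulle (2006) and Tseng (2008). What we add is an analysis that covers arriving labels and half-finished iterations. It is classical that coordinate minimization can stall on nonsmooth functions (see Tseng, 2001), and Proposition 5 measures this effect for all block choices at once. Proposition 6 uses the idea, familiar from distributed optimization (Scaman *et al.*, 2018), that information needs time to cross a path.

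## 2 PRELIMINARIES

We suppress the fixed observations, write $\mu=w_p>0$, and consider the energy

$$E(y)=F(y)+\frac\mu2\|y\|_2^2,\qquad F=\sum_g\varphi_g,\qquad y\in[0,1]^n.$$

Each *potential* $\varphi_g$ is convex and satisfies $|\varphi_g(y)-\varphi_g(y')|\le\sum_i\ell_{g,i}|y_i-y_i'|$. It *involves* variable $i$ if $\ell_{g,i}>0$, and variables involved in a common potential are *neighbors*. Fix a *load* $L>0$ with $\sum_g\ell_{g,i}\le L$ for all $i$, and set

$$\kappa\triangleq L/\mu,\qquad K\triangleq\kappa+1.$$

Then $E$ is $K\mu$-Lipschitz in the $L^1$ norm.

Every model covered by (1) has this form with $L=B\|\mathbf w\|_2$, by treating the weighted features as one potential. For computation, a finer decomposition is needed. In a hinge-loss Markov random field (HL-MRF; Bach *et al.*, 2013), we take one potential per ground rule, so $L$ is a maximum weighted degree. Pujara *et al.* estimate $B$ by the same count.

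In epoch $t\ge1$, at most $k$ unknown variables are revealed, with labels in $[0,1]$ and $1\le k\le n$. Let $D_t$ be the set of assignments that agree with all labels so far. These sets are nested, with $D_0=[0,1]^n$. The MAP state $\hat y^t$ minimizes $E$ over $D_t$. An online method predicts $y^t\in D_t$, starting from $y^0=\hat y^0$. Recording a label is not charged to the budget.

We repeatedly use the following fact. If $u$ minimizes a $\mu$-strongly convex function $J$ over a convex set, then every $z$ in that set satisfies

$$J(z)-J(u)\ge\tfrac\mu2\|z-u\|_2^2.\tag{3}$$

## 3 INFERENCE REGRET

**Definition 1.** The *inference regret* and the *energy gap* at epoch $t$ are

$$\mathfrak R_t\triangleq\tfrac1n\|y^t-\hat y^t\|_1,\qquad \Delta_t\triangleq E(y^t)-E(\hat y^t).$$

A *conditioning update* chooses a set $S$ of unknown variables and minimizes $E$ over $D_t$ subject to $y_S=y_S^{t-1}$.

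For a conditioning update, $\mathfrak R_t$ is the quantity defined by Pujara *et al.* By (3) and Cauchy–Schwarz,

$$\mathfrak R_t^2\le\frac{2\Delta_t}{\mu n}.\tag{4}$$

Nesting gives $E(\hat y^t)\ge E(\hat y^{t-1})$. Hence, if $y$ is $y^{t-1}$ with the new labels written in, then

$$E(y)-E(\hat y^t)\le\Delta_{t-1}+K\mu k.\tag{5}$$

### 3.1 A SHARP BOUND FOR ONE UPDATE

We first refine the comparison argument of Pujara *et al.*

**Proposition 1.** *Let $\hat y$ be the current MAP state. Let $z$ be the MAP state when a set $S$ of unknowns is held at values $y_S$ and the other $m$ unknowns are free. With $\delta=\|y_S-\hat y_S\|_1$,*

$$\|z-\hat y\|_1\le\delta+\sqrt{m\big(\kappa\delta+\langle\hat y_S,y_S-\hat y_S\rangle\big)}\le\sqrt{nK\delta}.$$

*For every $0<\delta\le\min\{|S|,m\kappa,m/\kappa\}$, some HL-MRF attains the first inequality.*

**Proof** Let $A$ be the free set and $v=z-\hat y$. Let $\tilde y$ equal $y_S$ on $S$ and $\hat y$ elsewhere. Applying (3) to the full and the restricted problem, and adding, gives

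$$\tfrac\mu2\|v\|_2^2+\tfrac\mu2\|v_A\|_2^2\le E(\tilde y)-E(\hat y)\le L\delta+\mu\langle\hat y_S,v_S\rangle+\tfrac\mu2\|v_S\|_2^2.$$

Thus $\|v_A\|_2^2\le\omega\triangleq\kappa\delta+\langle\hat y_S,v_S\rangle$, which proves the first inequality. For the second, Cauchy–Schwarz gives

$$(\delta+\sqrt{m\omega})^2\le n(\|v_S\|_2^2+\omega)=n(\kappa\delta+\langle y_S,v_S\rangle)\le nK\delta.$$

For equality, let $r=\sqrt{\kappa\delta/m}\le\min\{1,\kappa\}$ and $F(y)=(L\sum_{i\in S}y_i-\mu r\sum_{j\in A}y_j)_+$. Then $\hat y=0$. If $\|y_S\|_1=\delta$, setting every free variable to $r$ puts the hinge at its kink, where it has a subgradient cancelling that of the prior on $A$. So $\|z\|_1=\delta+mr$. ■

The square root in $\delta$ therefore cannot be removed. Further progress has to come from controlling the held values.

### 3.2 REGRET BOUNDS FOR RANDOM ACTIVATION

The strategy RANDOM holds a uniformly random set of $s$ unknowns, drawn afresh after each epoch's labels arrive. Let $\sigma=s/n$ and $\varepsilon=\min\{1,\sqrt{Kk/n}\}$.

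**Proposition 2.** *Suppose $s\le n/2$ and at most $n/2$ labels are revealed by epoch $T$. Then RANDOM satisfies*

$$\mathbb E\,\mathfrak R_T\le\min\big\{1,\ \varepsilon\sqrt{2T},\ 2K\sigma+\sqrt{2K\sigma\varepsilon}\big\}\le2\Phi.$$

*The first two terms of the minimum bound the regret of every sequence of conditioning updates.*

**Proof** Minimizing over the free variables cannot raise the energy. So (5) gives $\Delta_T\le K\mu kT$, and the first two bounds follow from (4) and $\mathfrak R_T\le1$.

For the third, let $r_t=\mathbb E\,\mathfrak R_t$ and $q=2K\sigma$. Proposition 1, applied to the revealed labels, gives $\|\hat y^t-\hat y^{t-1}\|_1\le n\varepsilon$. Each unknown is held with probability at most $2\sigma$, so the expected $L^1$ error of the held values is at most $2\sigma n(r_{t-1}+\varepsilon)$. Proposition 1 and Jensen's inequality now give

$$r_t^2\le q(r_{t-1}+\varepsilon).$$

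The number $r=q+\sqrt{q\varepsilon}$ satisfies $r^2\ge q(r+\varepsilon)$. Since $r_0=0$, induction gives $r_t\le r$. ■

Section 5 shows that no other choice of held variables improves this order. To obtain small regret with a small budget, the update itself must change.

## 4 BUDGETED ONLINE INFERENCE

Conditioning fails when many variables need to move together and the kinks of the hinges prevent any budgeted subset from moving alone. We remove the kinks by smoothing, and carry momentum from one visit of a variable to the next.

### 4.1 BACKGROUND: SMOOTHING THE POTENTIALS

Fix $\theta\in(0,1/2]$ and let $\eta=2\kappa\theta^2$. Replace each potential by its weighted Moreau envelope,

$$\tilde\varphi_g(y)=\min_{z\in[0,1]^n}\Big\{\varphi_g(z)+\frac1{2\eta}\sum_i\ell_{g,i}(z_i-y_i)^2\Big\}.$$

This function is convex and differentiable, with $\partial_i\tilde\varphi_g(y)=\ell_{g,i}(y_i-z_i)/\eta$ at a minimizer $z$. Let $\tilde F=\sum_g\tilde\varphi_g$ and $\tilde E=\tilde F+\frac\mu2\|\cdot\|_2^2$. We need three properties on the cube.

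First, taking $z=y$ for the upper bound and using $x^2/(2\eta)-|x|\ge-\eta/2$ for the lower bound gives

$$E-\beta\le\tilde E\le E,\qquad\beta\triangleq\eta nL/2=\mu n\kappa^2\theta^2.\tag{6}$$

Second, reusing at $y'$ the minimizers found at $y$ gives

$$\tilde F(y')\le\tilde F(y)+\langle\nabla\tilde F(y),y'-y\rangle+\frac{\mu}{4\theta^2}\|y'-y\|_2^2.\tag{7}$$

Third, $|z_i-y_i|\le\eta$ whenever $\ell_{g,i}>0$, since otherwise moving $z_i$ toward $y_i$ would lower the objective. Hence $\tilde E$ is also $K\mu$-Lipschitz in $L^1$.

### 4.2 THE ACTIVATION ALGORITHM

The algorithm SWEEP partitions the variables into $P=\lceil n/m\rceil$ blocks of size at most $m$. It activates one block per epoch in cyclic order, so a *sweep* lasts $P$ epochs. It keeps two vectors, initially $a=b=\hat y^0$.

Consider a sweep that begins after epoch $t_0$, with $a,b\in D_{t_0}$, and let $c=(1-\theta)a+\theta b$. When activated, a variable $i$ that was unknown at $t_0$ computes

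$$b_i^+=\operatorname{clip}_{[0,1]}\Big((1-\theta)b_i-\frac\theta\mu\,\partial_i\tilde F(c)\Big),\qquad a_i^+=(1-\theta)a_i+\theta b_i^+,$$

and changes its prediction from $a_i$ to $a_i^+$. For variables revealed by $t_0$, both $a_i^+$ and $b_i^+$ equal the label.

A label arriving during the sweep overrides the prediction immediately, but does not alter $c$. The next sweep starts from $(a^+,b^+)$ with these labels written into both vectors.

No global step is needed between sweeps. Each variable stores its two latest pairs and the arrival time of its label, and $\partial_i\tilde F(c)$ depends only on $i$ and its neighbors. For HL-MRFs of bounded degree and arity, each envelope is a quadratic program of constant size, so an epoch takes $O(m+k)$ arithmetic operations.

### 4.3 REGRET BOUNDS UNDER A BUDGET

**Proposition 3 (Main result).** *Fix any model from Section 2, any budget $1\le m\le n$, and any stream with at most $k$ labels per epoch. With $\theta=\min\{1/2,(k/(Km))^{1/3}\}$, SWEEP satisfies*

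$$\mathfrak R_t\le5\Big(\frac{K^2k}{m}\Big)^{1/3}\qquad\text{for all }t.$$

*The same bound holds for the MAP state obtained by holding any set $S$ of unknowns at $y^t_S$.*

**Proof** We may assume $\theta^3=k/(Km)$, since otherwise the bound exceeds 1. Define

$$\Psi_u(a,b)=\tilde E(a)-\tilde E(u)+\tfrac\mu2\|b-u\|_2^2.$$

*Step 1: a full sweep contracts $\Psi_u$.* Consider a sweep beginning after $t_0$, and any $u\in D_{t_0}$. The convex function

$$J(z)=\tilde F(c)+\langle\nabla\tilde F(c),z-c\rangle+\tfrac\mu2\|z\|_2^2$$

is at most $\tilde E$. Since $a^+-c=\theta(b^+-b)$ and $\theta\le1/2$, inequality (7) gives

$$\begin{aligned}\tilde E(a^+)&\le J(a^+)+\tfrac\mu4\|b^+-b\|_2^2\\&\le(1-\theta)\tilde E(a)+\Big[\theta J(b^+)+\tfrac{(1-\theta)\mu}2\|b^+-b\|_2^2\Big].\end{aligned}$$

The bracket is a $\mu$-strongly convex function of $b^+$, and the update rule minimizes it over $D_{t_0}$. By (3), it is at most

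$$\theta\tilde E(u)+\tfrac{(1-\theta)\mu}2\|u-b\|_2^2-\tfrac\mu2\|u-b^+\|_2^2.$$

Rearranging,

$$\Psi_u(a^+,b^+)\le(1-\theta)\Psi_u(a,b).\tag{8}$$

*Step 2: past labels have bounded total effect.* Fix an epoch $t\geq1$ in the sweep beginning after $t_0$, and let $u$ minimize $\tilde E$ over $D_{t_0}$. The domains are nested, so (8) applies with this same $u$ to every earlier sweep.

Initially $\Psi_u\le\beta$, by (3) and (6). Writing in the labels at the end of an earlier sweep sets at most $kP$ coordinates of $a$ and $b$ to their values in $u$. This cannot increase $\|b-u\|_2$, and it raises $\tilde E(a)$ by at most $K\mu kP$. By induction, the current sweep satisfies

$$\max\{\Psi_u(a,b),\Psi_u(a^+,b^+)\}\le V\triangleq\beta+K\mu kP/\theta.\tag{9}$$

*Step 3: a partial sweep also has small energy.* Let $p$ equal $a^+$ on the blocks visited so far and $a$ elsewhere, and let $p'=a+a^+-p$. Both lie in $D_{t_0}$, at distance $\frac\theta2\|b^+-a\|_2$ from $(a+a^+)/2$. Apply (7) at this midpoint to $p$ and $p'$, so that the linear terms cancel. Convexity of $\tilde F$ and separability of the prior give

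$$\tilde E(p)+\tilde E(p')\le\tilde E(a)+\tilde E(a^+)+\tfrac\mu8\|b^+-a\|_2^2.$$

By (3) and (9), the last term is at most

$$\tfrac\mu4\|b^+-u\|_2^2+\tfrac\mu4\|a-u\|_2^2\le\tfrac\mu4\|b^+-u\|_2^2+V/2.$$

Since $\tilde E(p')\ge\tilde E(u)$, another use of (9) gives $\tilde E(p)\le\tilde E(u)+3V$.

*Step 4: return to the original energy.* The prediction $y^t$ differs from $p$ in at most $kP$ coordinates. Also $\tilde E(u)\le\tilde E(\hat y^t)\le E(\hat y^t)$. Therefore

$$\Delta_t\le3V+\beta+K\mu kP\le4V.$$

Using (4) and $P\le2n/m$,

$$\mathfrak R_t^2\le8\kappa^2\theta^2+\frac{16Kk}{\theta m}\le24K^2\theta^2.$$

This proves the bound. Holding $y_S^t$ and minimizing over the other unknowns cannot increase the energy gap, which proves the last claim. ■

The last claim concerns exactly the quantity bounded in (1). When the held values come from SWEEP, that quantity is $O((k/m)^{1/3})$ no matter how many variables are held. A target regret $r$ needs a budget of only $\lceil125K^2k/r^3\rceil$, independent of $n$.

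### 4.4 SMOOTH POTENTIALS

When all hinges are squared there are no kinks, and conditioning itself works well. We record this case using the sampling argument of parallel coordinate descent (Richtárik and Takáč, 2016).

**Proposition 4.** *Suppose $\nabla F$ is $\Lambda$-Lipschitz in the 2-norm. In each epoch, draw a uniform $m$-subset of all variables, and run a conditioning update that frees its unknown members. Then, for all $t$,*

$$\mathbb E\,\mathfrak R_t^2\le2K\Big(1+\frac\Lambda\mu\Big)\Big(1-\frac mn\Big)\frac km.$$

**Proof** Let $y$ be as in (5), $d=\hat y^t-y$, $q=m/n$ and $\zeta=\mu/(\mu+(1-q)\Lambda)$. Adding $\zeta d$ to $y$ on the sampled coordinates gives a feasible point $z$ for the update. It has mean $y+q\zeta d$ and total variance $q(1-q)\zeta^2\|d\|_2^2$. Smoothness and convexity of $F$, with direct expansion of the prior, give

$$\mathbb E\,E(z)\le(1-q\zeta)E(y)+q\zeta E(\hat y^t)+\tfrac{q\zeta}2\big(\Lambda(1-q)\zeta-\mu(1-\zeta)\big)\|d\|_2^2.$$

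The last term is zero. By (5), $\mathbb E\Delta_t\le(1-q\zeta)(\mathbb E\Delta_{t-1}+K\mu k)$. Hence $\mathbb E\Delta_t\le K\mu k(1-q)(1+\Lambda/\mu)/q$, and (4) finishes the proof. ■

## 5 WORST-CASE EVALUATION

We now show that Propositions 2 and 3 have the right order. Throughout, $\mu=1$, $\kappa\ge1$ and $n\ge64$. The symbol $\gtrsim$ hides a positive absolute constant. Set

$$w=2^{-11}\kappa,\qquad h=2^{-18}.$$

An *arc* from tail $i$ to head $j$, with *gain* $\alpha\in(0,1]$ and *offset* $o\ge0$, is the potential $w(\alpha y_i-y_j-o)_+$. The gain is 1 and the offset is 0 unless stated otherwise. Loops are identically zero and are omitted. Every variable will occur in at most $2^{11}$ hinges, so the load is at most $\kappa$. Summing the hinges into one feature shows that the models also meet the hypothesis of (1) with this $\kappa$.

### 5.1 CONSTRUCTING HARD MODELS

The first construction lets a few labels move every variable. Given an integer $1\le G\le n/64$, let $W\in\{1,2,4,\dots\}$ be least with $W^2\ge n/(\kappa G)$, and let $\xi=h/W$. Then

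$$W\le\max\Big\{1,2\sqrt{\tfrac n{\kappa G}}\Big\},\qquad GW\le\frac n4,\qquad\xi\gtrsim\min\Big\{1,\sqrt{\tfrac{\kappa G}n}\Big\}.\tag{10}$$

Take $G$ complete binary trees with $W$ leaves each, whose arcs have gain $1/2$ and point away from the roots. These *trunk* variables number fewer than $2GW\le n/2$. Divide the remaining *crown* variables as evenly as possible into $GW$ groups. Arrange each group as a rooted tree of out-degree at most 2, and hang it below its own trunk leaf, using arcs of gain 1. Let $y^\circ$ equal $h2^{-j}$ at trunk depth $j$, and $\xi$ on the crown.

**Lemma 1.** *In this forest, $y^\circ$ is the MAP state given that all roots equal $h$. It is the unconditional MAP state if each root $r$ receives the potential $w(h-y_r)_+$.*

**Proof** Every hinge is at its kink at $y^\circ$. Working upward, define $\lambda_i=y_i^\circ+\sum_{j\text{ child of }i}\alpha_{ij}\lambda_j$. These are the stationarity equations, with $\lambda_i$ the multiplier of the hinge entering $i$, or of the root potential. It remains to check that $\lambda_i\le w$.

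A group has at most $2n/(GW)$ variables, so $\lambda_i\le2hn/(GW^2)\le2h\kappa$ on the crown. On the trunk, $\lambda_i$ is $y_i^\circ$ plus the average over the children of $i$. Hence $\lambda_i\le2h\kappa+2h\le w$. ■

Adding arcs that vanish at $y^\circ$ preserves the lemma. If all roots are revealed to be 0, the MAP state is 0, because every arc vanishes there.

The next lemma lets us show that held variables keep other variables from falling.

**Lemma 2.** *Let $z$ result from a conditioning update in a model made of arcs and root potentials. Let $\gamma\in[0,1)^n$ satisfy $\gamma_i\le z_i$ on all held or revealed variables, and suppose every arc $(i,j)$ satisfies $\alpha\gamma_i\le\max\{\gamma_j,o\}$. Let $Z=\{i:z_i<\gamma_i\}$. Call an arc* pushing *if it enters $Z$ from outside and is positive at $z$. If $Z\ne\emptyset$, then*

$$w\sum_{\text{pushing }(i,j)}\gamma_j<\sum_{i\in Z}\gamma_i^2.$$

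**Proof** Increase each $z_i$ with $i\in Z$ at rate $\gamma_i$. This direction is feasible. Root potentials and arcs with tail outside $Z$ do not increase, and a pushing arc decreases at rate $w\gamma_j$.

Consider an arc with tail $i\in Z$. If $\alpha\gamma_i\le o$, its argument is strictly negative. Otherwise $\alpha\gamma_i\le\gamma_j$, so its argument is nonincreasing when $j\in Z$ and strictly negative when $j\notin Z$. In no case does the potential increase.

The prior increases at rate $\sum_{i\in Z}z_i\gamma_i<\sum_{i\in Z}\gamma_i^2$. The claim follows because the directional derivative at a minimizer is nonnegative. ■

Note that an arc with offset 0 and $\alpha\gamma_i=\gamma_j$ is pushing whenever it enters $Z$ from outside.

Finally, we need expanders. Marcus *et al.* (2018) prove that for every $M$ and $d\ge3$ there is a nonnegative integer $M\times M$ matrix $Q$ whose row and column sums equal $d$ and whose second singular value is at most $2\sqrt{d-1}$. Take $d=512$, and read $Q_{ij}$ as a number of arcs from $i$ to $j$. For a set $U$ of indices, split $\mathbf 1_U$ into its constant part and the remainder. This gives the standard mixing and expansion estimates (Alon and Chung, 1988; Tanner, 1984):

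* **(X1)** At least $(d-2\sqrt d)\,|U||U^c|/M\ge2|U||U^c|/M$ arcs go from $U$ to $U^c$.
* **(X2)** If $|U|\le M/128$, then $\|Q^\top\mathbf 1_U\|_2^2\le d^2|U|^2/M+4d|U|\le8d|U|$. By Cauchy–Schwarz, the arcs with tails in $U$ have at least $64|U|$ distinct heads.

### 5.2 ARBITRARY ACTIVATION STRATEGIES

**Proposition 5.** *Let $1\le s\le n/2$, $1\le k\le n$ and $T\ge1$. There are a pairwise HL-MRF of bounded degree and load at most $\kappa$, and a stream of at most $n/64$ labels, such that every sequence of conditioning updates holding at least $s$ unknowns per epoch has $\mathfrak R_T\gtrsim\Phi$.*

**Proof** Since $K\le2\kappa$, it suffices to prove the two bounds

$$\text{(a)}\ \ \mathfrak R_T\gtrsim\min\{\varepsilon,\sqrt{\kappa\sigma\varepsilon}\},\qquad\text{(b)}\ \ \mathfrak R_T\gtrsim\min\{1,\varepsilon\sqrt T,\kappa\sigma\}.$$

We use (a) when $\kappa\sigma<\varepsilon$, and (b) otherwise. Both models extend the forest with root potentials.

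*The model for (a).* Take $G=\min\{k,\lfloor n/64\rfloor\}$, so that $\xi\gtrsim\varepsilon$. Arrange each group as a binary heap. Then at least $n/4$ crown variables have no children.

Let $M$ be the power of two with $n/24<M\le n/12$, and let $s'=\lceil s/24\rceil$. Let $H\ge0$ be the least integer with

$$1024^H\ge\frac{\xi M}{ws'}.$$

Since $\xi/w\le1/128$, minimality gives

$$32^js'\le M2^{-j}/128\qquad(0\le j<H).\tag{11}$$

Among the childless variables, choose disjoint sets $V_0,\dots,V_H,X$ with $|V_j|=M2^{-j}$ and $|X|=M$. The sizes are integers by (11), and they total less than $3M\le n/4$. Add four kinds of arcs:

1. From $V_j$ to $V_{j+1}$, arcs of gain $1/32$ given by an expander of order $|V_j|$ with its columns merged in pairs.
2. From $V_H$ to $X$, the arcs of an injection.
3. Within $X$, the arcs of an expander.
4. From each non-root $i$ to $\pi(i)\in V_0$, an arc of offset $y_i^\circ-\xi/2$, where $\pi$ is any map that is at most 24-to-one.

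All these arcs vanish at $y^\circ$, and all degrees are below $2^{11}$. Reveal nothing before epoch $T$, so that the prediction stays at $y^\circ$. In epoch $T$, reveal every root to be 0. Let $S$ be the held set and $z$ the new prediction, so $\mathfrak R_T=\|z\|_1/n$.

*Applying Lemma 2.* Choose $N_0\subseteq\pi(S)$ of size $s'$. For $j<H$, let $N_{j+1}$ be the set of heads of the arcs of kind 1 leaving $N_j$, so $|N_j|\le512^js'$ for $j\le H$. Let $N_{H+1}=X$ and $r_j=32^{\min\{j,H\}}$. Set $\gamma=\xi/(2r_j)$ on $N_j$, and $\gamma=0$ elsewhere.

Held variables have $z_i=y_i^\circ\ge\xi$. Forest arcs have $\gamma=0$ at the tail. Arcs of kinds 1–3 have $\gamma_i=0$ or $\alpha\gamma_i=\gamma_j$. Arcs of kind 4 have $\gamma_i\le\xi/2\le o$. So Lemma 2 applies. Moreover,

$$\|\gamma\|_2^2\le\frac{\xi^2}4\big(2s'+1024^{-H}M\big)<\frac{w\xi s'}2.\tag{12}$$

*Counting pushing arcs.* Suppose $|X\setminus Z|\le M/2$. Define $x_j=\min\{s',|N_j\setminus Z|/r_j\}$. Let $C_0$ count the pushing arcs of kind 4 into $N_0$, and let $C_{j+1}$ count the pushing arcs from $N_j$ to $N_{j+1}$.

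Each $v\in N_0\cap Z$ receives an arc from a held variable, with argument $\xi/2-z_v>0$. Hence $C_0\ge s'-x_0$.

For $j\le H$, choose $r_jx_j$ members of $N_j\setminus Z$. Their arcs reach at least $r_{j+1}x_j$ members of $N_{j+1}$. For $j<H$ this follows from (X2) and (11), and for $j=H$ from injectivity. Each variable reached is outside $Z$ or is the head of a pushing arc. Hence $C_{j+1}/r_{j+1}\ge x_j-x_{j+1}$.

By (X1), at least $|X\setminus Z|\ge r_{H+1}x_{H+1}$ further pushing arcs lie within $X$. Telescoping gives

$$\sum_{\text{pushing }(i,j)}\gamma_j\ge\frac\xi2\Big(\sum_{j=0}^{H+1}\frac{C_j}{r_j}+x_{H+1}\Big)\ge\frac{\xi s'}2.$$

This contradicts Lemma 2 and (12). So more than $n/48$ variables have $z_i\ge32^{-H}\xi/2$. By minimality of $H$ and $s'/M\ge\sigma/2$,

$$\mathfrak R_T\gtrsim32^{-H}\xi\gtrsim\min\{\xi,\sqrt{\kappa\sigma\xi}\},$$

which proves (a).

*The model for (b).* Take

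$$G=\big\lfloor\min\{kT,\ s/64,\ \kappa s^2/(64n)\}\big\rfloor.$$

If $G=0$, then $s<64$ or $\kappa s^2<64n$. In either case $\min\{1,\kappa\sigma\}\le8\varepsilon$, so (b) follows from (a).

If $G\ge1$, then (10) shows that the trunk has fewer than $2GW\le s/2$ variables and that $\xi\gtrsim\min\{1,\varepsilon\sqrt T,\kappa\sigma\}$. Add an expander on the whole crown. Reveal the roots to be 0, at most $k$ per epoch, finishing by epoch $T$.

Let $\tau=\min\{\xi,w\sigma\}$. We show by induction that all crown predictions stay at least $\tau$. This holds initially. For the next update, apply Lemma 2 with $\gamma=\tau$ on the crown and $\gamma=0$ on the trunk. At least $s/2$ crown variables are held, and they lie outside $Z$. By (X1), at least $\sigma|Z|$ arcs are pushing. If $Z$ were nonempty, we would have $w\sigma\tau|Z|<\tau^2|Z|$, contradicting the choice of $\tau$.

Since $\hat y^T=0$, we conclude that $\mathfrak R_T\ge\tau/2$, which proves (b). ■

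The model and the stream are fixed before the strategy is chosen. The bound therefore covers the VALUE, WLM and RELATIONAL strategies of Pujara *et al.*, every learned activation policy, and even exhaustive search with knowledge of the future.

### 5.3 ARBITRARY LOCAL UPDATES

We now restrict the activation and let the update be almost arbitrary.

**Definition 2.** In a *local* method, each variable has an unbounded memory containing its prediction, initialized from the model and shared random bits. A revealed label is written to its variable's memory. In each epoch, each connected component of the active set rewrites its own memories. It may use the model, the random bits, the epoch number, and the memories of its members and their neighbors. The schedule is *blind* if the active sets, each of size at most $m$, are drawn independently of the model and the stream.

SWEEP is such a method. So are exact conditioning and message passing on uniformly sampled active sets.

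**Proposition 6.** *Let $m\le n/32$. For every local method with a blind schedule, there are a forest-structured HL-MRF of bounded degree and load at most $\kappa$, a stream, and an epoch $T$ with*

$$\mathbb E\,\mathfrak R_T\gtrsim\min\{1,(K^2k/m)^{1/3}\}.$$

**Proof** Set

$$\rho=\min\Big\{\frac1{64},\ \frac1\kappa,\ \Big(\frac{\sqrt\kappa\,k}{1024m}\Big)^{2/3}\Big\},\qquad G=\max\{1,\lfloor\rho n\rfloor\},\qquad T=\lceil G/k\rceil.$$

By (10), $\xi\gtrsim\min\{1,(K^2k/m)^{1/3}\}$. Use the forest without root potentials, with each group arranged as a path. Name the variables by a uniformly random permutation. Draw a fair bit $\chi$, and reveal all roots to be $\chi h$ over $T$ epochs. By Lemma 1, $\hat y^T=\chi y^\circ$.

Every path has at least $\ell=\lfloor n/(2GW)\rfloor$ variables. Let $d=\lceil\ell/2\rceil$, so $n/(8GW)\le d\le n/2$. Call a variable *deep* if its position on its path is at least $d$. At least $n/4$ variables are deep.

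Mark each root when it is revealed, and mark an active component when it contains or neighbors a marked variable. The marks do not depend on $\chi$, and neither do the memories of unmarked variables. In each tree, the marked variables form a connected set containing the root. So a deep variable can be marked only if the first $d$ variables on its path are active at some epochs $t_1\le\dots\le t_d\le T$. By a union bound, this has probability at most

$$\binom{T+d-1}{d}\Big(\frac{2m}n\Big)^d\le\Big(2e\,\frac mn\Big(1+\frac Td\Big)\Big)^d.$$

If $G=1$, then $T=1$ and $\frac mn(1+T/d)\le1/16$. Otherwise $G/n\le\rho\le1/\kappa$, and (10) gives

$$\frac mn\Big(1+\frac Td\Big)\le\frac1{16}+\frac{8G^2Wm}{kn^2}\le\frac1{16}+\frac{16\rho^{3/2}m}{\sqrt\kappa\,k}\le\frac5{64}.$$

In both cases the probability is below $1/2$. An unmarked deep variable has expected error at least $\xi/2$ over $\chi$. Hence $\mathbb E\,\mathfrak R_T\ge\xi/16$, and some fixed permutation and bit achieve this. ■

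## 6 CONCLUSION

We have determined how the worst-case regret of conditioning updates depends on the budget, resolving the question of Pujara *et al.* (2015). Its order is (2), and random activation attains it. Replacing conditioning with a smoothed, accelerated sweep lowers the guarantee from $O(\sqrt{1-m/n})$ to $O((k/m)^{1/3})$, which is optimal for local methods with blind schedules when $m\le n/32$.

These are worst-case results. The hard models use hinges with fractional coefficients and large constant degrees, so informed activation may still help on particular data. We have not tested SWEEP empirically. The main open question is whether a schedule that depends on the model and the evidence can improve the exponent $1/3$ while keeping $O(m+k)$ work per epoch.
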